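# Breakdown of classical estimating equations for balanced longitudinal data

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62F35, 62H12, 62J05

**Keywords:** Breakdown point; Longitudinal data; Maximum likelihood threshold; Penalized estimating equation; Working covariance

## Abstract

We ask how many outlying subjects are needed to break down the classical, non-robust estimating equation when its working covariance is fitted by Gaussian likelihood. We consider balanced linear models, the coefficients of continuously distributed time-varying covariates, and working covariances whose inverses form a convex cone. Under explicit sample size and rank conditions, the number for response outliers is exactly the weak maximum likelihood threshold of the working structure. With $m$ visits, it is $1$ for the exchangeable structure, $h+1$ for antedependence of order $h$, and $m$ for an unstructured covariance. In the last case the breakdown point can be as high as one half. Below the threshold, in the model without baseline terms and under moment, leverage and tuning conditions, every solution of the SCAD or Hard penalized equation selects the true model with probability tending to one, uniformly over the outlying responses. For a Gaussian model and an unstructured working covariance, we also find the limit law of the largest displacement that the outliers can cause.

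## 1. Introduction

Longitudinal studies record each subject several times, and their marginal analysis usually rests on the generalized estimating equation of Liang and Zeger [13]. This equation has an unbounded influence function [18]. Bounded scores and leverage weights have therefore been built into it [4,11], and high breakdown estimators have been developed for linear models with structured covariance matrices [14,15]. Fan et al. [9] penalized the robust equation in order to select variables, and compared it with the classical one under several working correlations.

Their comparison suggests a question. In Table 4 of [9], where one subject is contaminated, the classical adaptive LASSO under working independence has median relative model error 20.5. The error falls to 3.97 when the equation is made robust. It falls to 3.99 when the equation is left alone and only the correlation is estimated. Part of the second gain is ordinary efficiency. But an estimated covariance also sees the outliers, and it gives less weight to the directions in which they lie. How much robustness comes from this alone?

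Related effects are known. Qu and Song [18] showed that quadratic inference functions, which use an estimated weight matrix, have bounded influence while the generalized estimating equation does not. Avarucci and Zaffaroni [1] showed that feasible generalized least squares suppresses latent factors when both dimensions of a panel diverge. Mizera and Müller [16] obtained high breakdown points at fixed designs from slowly varying losses. To our knowledge, the breakdown point of the classical equation has not been determined as a function of its working structure.

In this paper we determine it for the coefficients of continuously distributed time-varying covariates in balanced linear models. The covariance is fitted by Gaussian likelihood, and its inverse ranges over a convex cone. Provided enough subjects are untouched, a pattern of response outliers causes breakdown exactly when the outliers, taken as a sample on their own, would suffice to fit the working covariance. The least number of outlying subjects is therefore the weak maximum likelihood threshold, which has been studied for a different purpose in Gaussian graphical models [2,3,10]. Under further conditions, the same threshold governs variable selection.

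Section 2 gives the estimator and the main results. Section 3 discusses computation, Section 4 evaluates the threshold for common structures, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. Main results

### 2.1. Classical estimating equation and its penalized form

Suppose that $n$ subjects are observed at the same $m\ge2$ visits, and consider the model

$$Y_i=X_i\beta+B^Tz_i+\epsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

Here $X_i$ is an $m\times d$ matrix of time-varying covariates, $z_i\in\mathbb R^p$ is a nonrandom baseline vector, and $B$ ranges over a linear space of $p\times m$ matrices. The term $B^Tz_i$ accommodates an intercept, time trends, baseline covariates and their interactions with time. We allow $p=0$. Write $r_i=Y_i-X_i\beta-B^Tz_i$ and $S(\beta,B)=\sum_ir_ir_i^T$. All norms are Euclidean or Frobenius unless marked otherwise.

A *working structure* is the set $\mathcal K$ of admissible inverse covariance matrices. We assume that it is a nonempty cone of positive definite matrices, closed relative to the positive definite matrices. The *classical estimator* is any minimizer $(\hat\beta,\hat B,\hat K)$ of

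$$L(\beta,B,K)=\operatorname{tr}\{KS(\beta,B)\}-n\log\det K,\qquad K\in\mathcal K. \tag{2.2}$$

It solves $\sum_iX_i^T\hat Kr_i=0$, which is the unpenalized equation of [9] with $\psi(x)=x$ and unit weights. For an unstructured covariance, $\hat K^{-1}=S/n$. For the exchangeable structure, $\hat K^{-1}$ averages the diagonal and the off-diagonal entries of $S/n$. In these two cases (2.2) thus uses the ordinary moment estimators.

Let $\mathcal N$ be the compact set of matrices of trace one in the closure of $\mathcal K$. We call a family of vectors $\delta_i\in\mathbb R^m$ *absorbable* if some $N\in\mathcal N$ satisfies $N\delta_i=0$ for all $i$. Define

$$w=\text{the smallest size of a family that is not absorbable}. \tag{2.3}$$

Clearly $1\le w\le m$. For convex $\mathcal K$, a family is absorbable exactly when its centered Gaussian likelihood is unbounded over $\mathcal K$. For graphical models this is classical; see [3,6] and [2, Lemma 3.9]. Non-absorbable families of a given size form an open set. Hence $w$ is the least sample size at which the maximum likelihood estimate exists with positive probability, the *weak maximum likelihood threshold* of [10].

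For symmetric $S$, put

$$\kappa(S)=\min_{N\in\mathcal N}\operatorname{tr}(NS),\qquad \ell(S)=\inf_{K\in\mathcal K}\{\operatorname{tr}(KS)-n\log\det K\},$$

and denote the minimizer by $K(S)$ when it is unique. The $\delta_i$ are absorbable if and only if $\kappa(\sum_i\delta_i\delta_i^T)=0$.

For variable selection we take $p=0$ and set $U(\beta)=\sum_iX_i^TK(S(\beta))r_i(\beta)$. A *solution* of the penalized equation is a vector $\beta$ satisfying

$$U_j(\beta)=nq_\lambda(|\beta_j|)\operatorname{sgn}(\beta_j)\ \text{ if }\beta_j\ne0,\qquad |U_j(\beta)|\le nq_\lambda(0)\ \text{ if }\beta_j=0. \tag{2.4}$$

This is the finite sample form of the zero crossing used in [9,12]. The function $q_\lambda$ is the derivative of the SCAD or Hard penalty [8]. We use only that it is continuous, that $0\le q_\lambda\le2\lambda$, that $q_\lambda\ge\lambda$ on $[0,\lambda/2]$, and that $q_\lambda=0$ on $[a\lambda,\infty)$ for a constant $a$.

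### 2.2. Breakdown properties

A contamination leaves a set $G$ of subjects untouched and replaces the others by $(X_i^*,Y_i^*)$. We put $\delta_i=Y_i^*-Y_i$, so that $\delta_i=0$ on $G$. A star marks quantities computed from the contaminated sample. Following [7], the *breakdown point* of $\hat\beta$ is the least fraction of subjects whose responses can be replaced so as to make $\hat\beta$ arbitrarily large or undefined. We need one condition.

- (C.1) The entries of $(X_i,Y_i)$, $i=1,\dots,n$, have a joint Lebesgue density.

Part (c) of the following lemma is the source of the robustness. Its bound does not depend on the size of $S$.

**Lemma 1.**

(a) *If $\operatorname{tr}(KS)\ge\operatorname{tr}(KS')$ for all $K\in\mathcal K$, then $\ell(S)\ge\ell(S')$. Also $\ell(tS)=\ell(S)+nm\log t$ for $t>0$, and $\ell(S)\ge n\log\det(S/n)$ for $S\succ0$. On the open set $\{\kappa>0\}$, the function $\ell$ is continuous, the infimum is attained, and every minimizer satisfies $\operatorname{tr}(KS)=nm$.*

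(b) *If $\mathcal K$ is convex, then $K(S)$ is unique and continuous on $\{\kappa>0\}$, and $\operatorname{tr}(NS)\ge n\operatorname{tr}\{NK(S)^{-1}\}$ for all $N\in\mathcal N$.*

(c) *If $\mathcal K$ is convex, $S\succeq0$ and $\kappa(S)=0$, then*

$$\ell(\tau I+S)\ge\ell(I+S)+n\log\tau\qquad\text{for all }\tau\ge1.$$

**Theorem 1.** *Assume (C.1). In (a) and (b), suppose that $\{z_i:i\in G\}$ spans $\mathbb R^p$.*

(a) *Let $\mathcal K$ be convex and $|G|\ge m+d+p$. Almost surely, for every $M$ there is a finite $C_M$, depending on the original sample, with the following property. For every contamination with absorbable $\delta_i$ and $\max_{i\notin G}\|X_i^*\|\le M$, the classical estimator exists and $\|\hat\beta^*\|\le C_M$. More generally, $\|\beta\|\le C_M$ whenever $\ell(S^*(\beta,B))\le\ell(S^*(\beta',B'))$ for some $\|\beta'\|+\|B'\|\le M$.*

(b) *Let $\mathcal K$ be arbitrary and $|G|\ge m+d+p-1$. Fix a nonrandom family $\delta_i$ that vanishes on $G$ and is not absorbable. Almost surely there is $c>0$ such that, for all large $t$, the classical estimator computed from $(X_i,Y_i+t\delta_i)$ exists and satisfies $\|\hat\beta^*\|\ge ct$.*

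(c) *Let $\mathcal K$ be convex, or let $w=1$. Suppose that $n\ge m+d+p+w-1$ and that any $n-w$ of the $z_i$ span $\mathbb R^p$. Then almost surely the breakdown point of $\hat\beta$ is exactly $w/n$.*

For an unstructured covariance $w=m$, so the breakdown point is $m/n$ once $n\ge2m+d+p-1$. With $d=1$, $p=0$ and $n=2m$, the Gaussian maximum likelihood estimator therefore has breakdown point $1/2$.

**Remark.** The theorem protects $\hat\beta$ and not $\hat B$. If $B$ is unrestricted, then $\hat B$ is the least squares fit to $Y_i-X_i\hat\beta$, and one subject can carry off the pair $(\hat\beta,\hat B)$. This is the familiar behavior of the sample mean. The difference is that an error in $\beta$ spreads the clean residuals over all $m$ directions, whereas an error in an intercept moves them in only one.

### 2.3. Asymptotic properties

Now let $p=0$, let $m$ and $d$ be fixed, and let $n\to\infty$. Denote the true coefficient by $\beta_0$, and call its nonzero coordinates active. Let $\mathcal C_n(b)$ be the class of all contaminations, possibly depending on the data, such that

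$$\sum_{i\notin G}(1+\|X_i\|^2+\|X_i^*\|^2)\le b^2$$

and such that, for each $\beta$, the vectors $r_i^*(\beta)-r_i(\beta)$ are absorbable. The second requirement is automatic when fewer than $w$ subjects are replaced. No bound is placed on the responses. Uniform statements are understood in outer probability.

- (C.2) The pairs $(X_i,\epsilon_i)$ are independent and identically distributed with finite fourth moments. Moreover $E(\epsilon_i\mid X_i)=0$, $\Sigma=\operatorname{Cov}(\epsilon_i)\succ0$, and $E(v^TX_iu)^2>0$ for all nonzero $u,v$.
- (C.3) $b_n\ge1$, $\lambda_n\to0$ and $\sqrt n\lambda_n/b_n\to\infty$.
- (C.4) The rows of $X_i$ are independent $N(0,\Omega)$ vectors with $\Omega\succ0$, and they are independent of $\epsilon_i\sim N(0,\Sigma)$.

**Theorem 2.** *Let $\mathcal K$ be convex.*

(a) *Assume (C.2) and (C.3). With probability tending to one, for every contamination in $\mathcal C_n(b_n)$, Eq. (2.4) has a solution and every solution has the same support as $\beta_0$. Uniformly over these contaminations and solutions,*

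$$\|\hat\beta^*-\beta_0\|=O_p(b_n/\sqrt n).$$

(b) *Assume (C.1). Fix $n$, $\lambda>0$, $M$, and a nonrandom family $\delta_i$ that is not absorbable; it need involve only $w$ subjects. Almost surely, for all large $t$, the zero vector solves (2.4) for the sample $(X_i,Y_i+t\delta_i)$, and every solution satisfies either $\max_j|\beta_j|<a\lambda$ or $\|\beta\|>M$.*

Part (a) covers all solutions, so no consistent starting value is presupposed. Part (b) says that $w$ outlying subjects can remove every solution near $\beta_0$, as soon as some coefficient of $\beta_0$ exceeds $a\lambda$ in absolute value.

We next find the exact price of fewer than $w$ outliers for an unstructured working covariance. Condition (C.4) includes the simulation model (4.1) of [9]. Fix an active index $j$, and let $\Omega_{11}$ be the active block of $\Omega$. The asymptotic standard error of the oracle estimator is

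$$\mathrm{se}_n=\{(\Omega_{11}^{-1})_{jj}/(n\operatorname{tr}\Sigma^{-1})\}^{1/2}.$$

Let $\hat\beta$ solve (2.4) for the clean sample. Put $D_n=\sup|\hat\beta_j^*-\hat\beta_j|/\mathrm{se}_n$, where the supremum is over all replacements of $Y_1,\dots,Y_k$ and all resulting solutions.

**Theorem 3.** *Let the working covariance be unstructured and $1\le k<m$. Assume (C.2), (C.4), $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Then $D_n$ converges in distribution to*

$$D_{m,k}=(\operatorname{tr}\Lambda^2)^{1/2}\max_P\left|\frac{\operatorname{tr}(P\Gamma\Lambda)}{\operatorname{tr}(P\Lambda^2)}-\frac{\operatorname{tr}(\Gamma\Lambda)}{\operatorname{tr}\Lambda^2}\right|.$$

*Here $\Lambda=\operatorname{diag}(\Sigma^{-1/2},0_{k\times k})$, the square matrix $\Gamma$ of order $m+k$ has independent standard normal entries, and $P$ ranges over the orthogonal projections of rank $m$. If $\Sigma$ is exchangeable with correlation in $[0,1)$, then $D_{m,k}\to\sqrt2\,k$ in probability as $m\to\infty$ with $k$ fixed.*

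In this iterated limit, each outlying subject costs $\sqrt2$ standard errors in the worst case. There is no conflict with the unbounded influence function. The proof shows that the effect of an outlier is a bounded function of its residual divided by $\sqrt n$, and the influence function sees only the linear part of this function at zero.

## 3. Implementation

Criterion (2.2) is usually minimized by alternating between the update $K=K(S(\beta,B))$ and a generalized least squares fit with $K$ fixed [17]. Neither step increases $L$. By the last assertion of Theorem 1(a), every iterate obeys the bound of that theorem if the iteration starts from zero, or from any bounded value. Global optimization is therefore not needed. An ordinary least squares start is not bounded under contamination, and this guarantee does not apply to it.

Our results require control of the contaminated covariates. The leverage weights $W_i$ of [9] supply it if they are applied to the data, that is, if $(X_i,Y_i)$ is replaced by $(W_iX_i,W_iY_i)$. When the center and scatter that define the weights are fixed, $W_iX_i$ is bounded whatever $X_i$ may be. Under (C.2) and (C.4) the weighted data again satisfy (C.2), because $W_i=I$ on an open set of covariate values. Theorem 2(a) then holds with constant $b_n$ when any $w-1$ subjects are replaced arbitrarily in both covariates and responses.

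## 4. Examples

Table 1 lists the threshold for common structures.

**Table 1.** Number of outlying subjects that break down $\hat\beta$, under the conditions of Theorem 1(c).

| Working structure | $w$ |
|---|---|
| Independence, exchangeable, AR(1) | $1$ |
| Antedependence of order $h$ | $h+1$ |
| Unstructured | $m$ |

For the structures in the first row, every $N\in\mathcal N$ has $N_{11}\ge1/(2m)$. Hence the first coordinate vector is not absorbable. The independence and exchangeable cones are convex, and AR(1) is covered by the case $w=1$ of Theorem 1(c).

Antedependence of order $h\le m-1$ is the convex structure defined by $K_{jl}=0$ for $|j-l|>h$. The case $h=m-1$ is the unstructured one. Any $h$ vectors are orthogonal to some unit vector $v$ supported on the first $h+1$ visits, and so are absorbed by $N=vv^T$. The indicator vectors $\delta_1,\dots,\delta_{h+1}$ of the residue classes modulo $h+1$ satisfy $\sum_i\delta_i^TN\delta_i=\operatorname{tr}N=1$, and so are not absorbable. These are instances of the clique and coloring bounds for graphs [3,10].

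Absorbable contaminations may involve far more than $w$ subjects. Under antedependence, any family that vanishes at one common visit is absorbable. Thus, if one visit and $m+d+p$ subjects with spanning $z_i$ are clean, all other responses may be arbitrary and $\hat\beta$ stays bounded.

Contaminations 1–3 of [9] add constants to the covariates or responses of whole subjects. They change each residual vector by a multiple of $\mathbf 1=(1,\dots,1)^T$, and the exchangeable structure absorbs this with $N\propto I-\mathbf 1\mathbf 1^T/m$. Hence the exchangeable estimator (2.2) stays bounded however large the response shift is made. One outlying response at a single visit, on the other hand, breaks it down.

## 5. Conclusion

For balanced data and convex working structures, the resistance of the classical estimates of time-varying effects is set by the number of observations needed to fit the working covariance. For fixed $m$ this protection covers a bounded number of arbitrary subjects, so it does not replace a robust score when a fixed fraction of the data is contaminated. We have not treated unbalanced data, nonlinear links, nonconvex structures with $w>1$, or moment estimators that differ from the Gaussian ones.

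## Appendix. Proofs

**Proof of Lemma 1.** The first three assertions of (a) follow from the definition, from rescaling $K$, and from minimizing over all positive definite $K$, respectively. If $K$ has eigenvalues $\mu_j$, the objective is at least $\sum_j\{\kappa(S)\mu_j-n\log\mu_j\}$. On $\{\kappa>0\}$ its sublevel sets therefore lie in compact subsets of $\mathcal K$, locally uniformly in $S$. This gives attainment and continuity. Minimizing along the ray through a minimizer gives $\operatorname{tr}(KS)=nm$.

Let $\mathcal K$ be convex. Strict convexity of the objective gives uniqueness, and continuity of $K(S)$ follows from the compactness above. For $K\in\mathcal K$, $N\in\mathcal N$ and $s\ge0$, the matrix $K+sN$ is positive definite and lies in the closure of $\mathcal K$, so it lies in $\mathcal K$. At $K=K(S)$, the right derivative of the objective at $s=0$ is nonnegative. This is the inequality in (b).

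For (c), choose $N\in\mathcal N$ with $\operatorname{tr}(NS)=0$. Given $K\in\mathcal K$, put $s=(\tau-1)\operatorname{tr}K$ and $K'=K+sN$. Then $\operatorname{tr}\{K'(I+S)\}=\operatorname{tr}\{K(\tau I+S)\}$, and

$$\det K'/\det K\ge1+s\operatorname{tr}(K^{-1}N)\ge1+s/\operatorname{tr}K=\tau.$$

Thus $\ell(I+S)\le\operatorname{tr}\{K(\tau I+S)\}-n\log\det K-n\log\tau$. Take the infimum over $K$. $\square$

Let $\mathbf Y$, $\mathbf X(\beta)$, $\mathbf Z$ and $\Delta$ be the matrices with rows $Y_i^T$, $(X_i\beta)^T$, $z_i^T$ and $\delta_i^T$. A subscript $G$ selects the rows in $G$.

**Lemma 2.** *Assume (C.1) and $\operatorname{rank}\mathbf Z_G=p$. If $|G|\ge m+d+p$, then almost surely there is $c>0$ such that, for all $s\in\mathbb R$, $\beta\in\mathbb R^d$, $v\in\mathbb R^m$ and $y\in\mathbb R^p$,*

$$\|\{s\mathbf Y_G-\mathbf X_G(\beta)\}v-\mathbf Z_Gy\|\ge c\{(|s|+\|\beta\|)\|v\|+\|y\|\}. \tag{A.1}$$

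*For the case $s=0$, it suffices that $|G|\ge m+d+p-1$.*

**Proof.** Project onto the orthogonal complement of the columns of $\mathbf Z_G$, which has dimension $\nu=|G|-p$. The projected vector is $\sum_{l=0}^du_lA_lv$, where $u=(s,\beta)$ and the $\nu\times m$ matrices $A_l$ have a joint density.

For each pair of unit vectors $(u,v)$, the equation $\sum_lu_lA_lv=0$ defines a subspace of codimension $\nu$ in the space of $(A_0,\dots,A_d)$. These subspaces form a smooth vector bundle over a base of dimension $d+m-1<\nu$. Their union is thus a smooth image of a manifold of lower dimension than the ambient space, and has measure zero.

Off this null set, compactness of the spheres bounds the left side of (A.1) below by a positive multiple of $(|s|+\|\beta\|)\|v\|$. The triangle inequality then bounds $\|\mathbf Z_Gy\|$, and hence $\|y\|$, by a multiple of the left side. When $s=0$ we omit $A_0$, and the base has dimension $d+m-2$. $\square$

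**Proof of Theorem 1.** To prove (a), let $\mathbf R^*=\mathbf Y+\Delta-\mathbf X^*(\beta)-\mathbf ZB$. Applying (A.1) to the rows in $G$, with $s=1$ and $y=Bv$, gives

$$\|\mathbf R^*v\|\ge c\{(1+\|\beta\|)\|v\|+\|Bv\|\}.$$

Since the contaminated covariates are bounded, we also have

$$\|\Delta v\|\le\|\mathbf R^*v\|+C\{(1+\|\beta\|)\|v\|+\|Bv\|\}\le C'\|\mathbf R^*v\|.$$

Consequently

$$S^*(\beta,B)\succeq c_1\{(1+\|\beta\|^2)I+B^TB+\Delta^T\Delta\}. \tag{A.2}$$

If $\|\beta'\|+\|B'\|\le M$, then also $S^*(\beta',B')\preceq C_1(I+\Delta^T\Delta)$. The constants $c_1,C_1>0$ depend only on $M$, $G$ and the original sample.

By (A.2) and Lemma 1(a), $\ell(S^*(\beta,B))$ is continuous and tends to infinity with $\|\beta\|+\|B\|$. Hence the estimator exists. This step uses neither convexity nor absorbability.

Now suppose that $\ell(S^*(\beta,B))\le\ell(S^*(\beta',B'))$. Every minimizer satisfies this with $(\beta',B')=0$. Since $\kappa(\Delta^T\Delta)=0$, Lemma 1(a) and (c) give

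$$nm\log c_1+n\log(1+\|\beta\|^2)+\ell(I+\Delta^T\Delta)\le nm\log C_1+\ell(I+\Delta^T\Delta).$$

The terms containing $\Delta$ are finite and cancel. Therefore $1+\|\beta\|^2\le(C_1/c_1)^m$.

To prove (b), put $s=1/t$, $\beta=t\gamma$ and $B=tA$. The estimator corresponds to a minimizer of $f_s(\gamma,A)=\ell(S_s)$, where

$$S_s=\mathbf R_s^T\mathbf R_s,\qquad \mathbf R_s=s\mathbf Y+\Delta-\mathbf X(\gamma)-\mathbf ZA.$$

The argument for (A.2), using the case $s=0$ of Lemma 2, gives $S_0\succeq c(\|\gamma\|^2I+A^TA+\Delta^T\Delta)$. Moreover $S_s\succeq S_0/2-s^2\mathbf Y^T\mathbf Y$, and $\operatorname{tr}(K\Delta^T\Delta)\ge\kappa(\Delta^T\Delta)\operatorname{tr}K$ with $\kappa(\Delta^T\Delta)>0$. So, for all small $s\ge0$ and all $K\in\mathcal K$,

$$\operatorname{tr}(KS_s)\ge c'\operatorname{tr}[K\{(1+\|\gamma\|^2)I+A^TA\}]. \tag{A.3}$$

By Lemma 1(a), $f_s(\gamma,A)$ is jointly continuous in $(s,\gamma,A)$, and it tends to infinity with $\|\gamma\|+\|A\|$ uniformly in small $s$. Its minimizers therefore exist, stay bounded, and accumulate only at minimizers of $f_0$ as $s\to0$.

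It remains to show that no minimizer of $f_0$ has $\gamma=0$. Choose $(A_0,K_0)$ to minimize $\operatorname{tr}(KS_0)-n\log\det K$ subject to $\gamma=0$. This problem involves only $\Delta$ and $\mathbf Z$, so the choice can be made nonrandom. The gradient in $\gamma$ at $(0,A_0,K_0)$ is

$$-2\sum_iX_i^TK_0(\delta_i-A_0^Tz_i).$$

By (A.3), the vectors $\delta_i-A_0^Tz_i$ are not all zero. By (C.1), the gradient is then nonzero almost surely. Hence $\min f_0<\min_Af_0(0,A)$, which proves (b).

For (c), a family with fewer than $w$ nonzero vectors is absorbable, and at least $n-w+1\ge m+d+p$ subjects are untouched. For convex $\mathcal K$, part (a) applies to each of the finitely many such $G$. If $w=1$, only the clean sample has to be considered, and (A.2) suffices. Finally, part (b) applies to a non-absorbable family of size $w$. $\square$

**Proof of Theorem 2.** For (a), write $u=\beta-\beta_0$ and $J_K=\sum_iX_i^TKX_i$. At most $b_n^2=o(n)$ subjects are replaced. By the Cauchy–Schwarz inequality and the fourth moment condition, deleting them changes the second sample moments of the original $(X_i,\epsilon_i)$ by $o_p(1)$, uniformly in $G$. Also

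$$E\{v^T(\epsilon_i-X_iu)\}^2=v^T\Sigma v+E(v^TX_iu)^2.$$

So there are constants $c,C>0$ such that, with probability tending to one, for all $u$, all admissible $G$ and all $K\succeq0$,

$$cn(1+\|u\|^2)I\preceq\sum_{i\in G}r_ir_i^T\preceq S(\beta)\preceq Cn(1+\|u\|^2)I, \tag{A.4}$$

$$cn\operatorname{tr}(K)I\preceq J_K\preceq Cn\operatorname{tr}(K)I. \tag{A.5}$$

We work on this event. Since $S^*\succeq\sum_{i\in G}r_ir_i^T$, Lemma 1(a) shows that

$$\tfrac12L^*(\beta,K)+n\sum_j\int_0^{|\beta_j|}q_\lambda(x)\,dx$$

attains its minimum. At a minimizer $K=K(S^*(\beta))$, and the one-sided derivatives in $\beta$ give (2.4). Thus a solution exists.

For any $\beta$, put $K=K(S^*(\beta))$ and $\tau=\operatorname{tr}K$. Let $N\in\mathcal N$ absorb the vectors $r_i^*-r_i$. Then $\operatorname{tr}(NS^*)=\operatorname{tr}(NS)$. By Lemma 1(b) and the inequality $S\preceq\operatorname{tr}(KS)K^{-1}$,

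$$n\operatorname{tr}(NK^{-1})\le\operatorname{tr}(NS)\le\operatorname{tr}(KS)\operatorname{tr}(NK^{-1}).$$

Hence $\operatorname{tr}(KS)\ge n$. Combining this with $\operatorname{tr}(KS^*)=nm$ and (A.4), we obtain

$$1/C\le\tau(1+\|u\|^2)\le m/c,\qquad \operatorname{tr}(KS)\le Cnm/c. \tag{A.6}$$

Next,

$$U^*(\beta)+J_Ku=\sum_iX_i^TK\epsilon_i+\sum_{i\notin G}(X_i^{*T}Kr_i^*-X_i^TKr_i).$$

The first sum is linear in $K$ with centered coefficients, so its norm is at most $\tau O_p(\sqrt n)$, uniformly in $K$. By the Cauchy–Schwarz inequality, the norm of the second is at most

$$b_n\sqrt\tau\,[\{\operatorname{tr}(KS^*)\}^{1/2}+\{\operatorname{tr}(KS)\}^{1/2}].$$

By (A.6), there is therefore $T_n=O_p(1)$, not depending on $\beta$ or on the contamination, such that

$$\|U^*(\beta)+J_Ku\|\le T_nb_n\sqrt{n\tau}. \tag{A.7}$$

Now let $\beta$ be any solution. By (2.4), $\beta^TU^*\ge0$ and $\max_j|U_j^*|\le2n\lambda_n$. Taking the inner product with $u$ in (A.7) and using (A.5) gives

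$$c\tau\|u\|^2\le T_nb_nn^{-1/2}\sqrt\tau\|u\|+n^{-1}\beta_0^TU^*. \tag{A.8}$$

The last term is $O(\lambda_n)$. Hence $\tau\|u\|^2=o_p(1)$, and (A.6) gives $u=o_p(1)$, uniformly.

With probability tending to one, all active coordinates of $\beta$ therefore exceed $a\lambda_n$ in absolute value. The corresponding coordinates of $U^*$ vanish, and so does the last term of (A.8). Since $\tau$ is now bounded away from zero, $\|u\|=O_p(b_n/\sqrt n)=o_p(\lambda_n)$. By (A.5) and (A.7), $\|U^*\|=O_p(b_n\sqrt n)=o_p(n\lambda_n)$. A nonzero inactive coordinate would have $|\beta_j|\le\lambda_n/2$, and hence $|U_j^*|\ge n\lambda_n$, a contradiction. This proves (a).

For (b), we have $S^*(\beta)/t^2\to\Delta^T\Delta$ uniformly on $\|\beta\|\le M$. By Lemma 1(b) and the identity $K(t^2S)=t^{-2}K(S)$,

$$tU^*(\beta)\to\sum_iX_i^TK(\Delta^T\Delta)\delta_i$$

uniformly on that ball. By (C.1), every coordinate of the limit is nonzero almost surely. For large $t$ we thus have $0<|U_j^*(\beta)|<nq_\lambda(0)$ throughout the ball, for every $j$. The upper bound makes zero a solution, and the lower bound excludes $|\beta_j|\ge a\lambda$. $\square$

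**Proof of Theorem 3.** The quantity $\sum_{i\le k}(1+2\|X_i\|^2)$ is bounded in probability, and $k<w=m$. We may therefore apply Theorem 2(a) with an arbitrarily large constant $b_n$. With probability tending to one, solutions exist for every replacement, have the true support, and solve the unpenalized equation in the active coordinates. Also $u=\hat\beta^*-\beta_0=O_p(n^{-1/2})$. From now on we keep only the active columns of $X_i$. All remainders are uniform over replacements and solutions.

Let $H$ be the $k\times m$ matrix with rows $n^{-1/2}(Y_i^*-X_i\beta_0)^T$, $i\le k$. It ranges over all such matrices. Let $\tilde H$ have rows $n^{-1/2}r_i^*(\hat\beta^*)^T$. Then $\tilde H=H+o_p(1)$, and the fitted matrix is

$$K=\{\Sigma+o_p(1)+\tilde H^T\tilde H\}^{-1}.$$

Put $K_H=(\Sigma+H^TH)^{-1}$. The matrices $K_H$, $K_HH^T$ and $HK_HH^T$ are bounded uniformly in $H$, and locally uniformly in $\Sigma$. Differentiation then shows that $K_H$ and $K_HH^T$ have bounded derivatives in $(\Sigma,H)$. Hence

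$$K=K_H+o_p(1),\qquad K\tilde H^T=K_HH^T+o_p(1).$$

The estimating equation reads

$$\sum_{i>k}X_i^TKX_iu=\sum_{i>k}X_i^TK\epsilon_i+\sum_{i\le k}X_i^TKr_i^*,$$

and the matrix on the left is $n\{\operatorname{tr}(K)\Omega_{11}+o_p(1)\}$. Put $\omega^2=(\Omega_{11}^{-1})_{jj}$ and $\zeta_i=X_i\Omega_{11}^{-1}e_j/\omega\sim N(0,I_m)$, where $e_j$ is the $j$th coordinate vector. Let $\Xi$ have rows $\zeta_i^T$, $i\le k$, and let

$$\Gamma_n=n^{-1/2}\sum_{i>k}\Sigma^{-1/2}\epsilon_i\zeta_i^T.$$

Multiplying the equation by $e_j^T\Omega_{11}^{-1}/(\omega\sqrt n)$ gives

$$\operatorname{tr}(K_H)\sqrt n\,u_j/\omega=\operatorname{tr}(K_H\Sigma^{1/2}\Gamma_n)+\operatorname{tr}(K_HH^T\Xi)+o_p(1). \tag{A.9}$$

By the central limit theorem, $\Gamma_n$ stacked above $\Xi$ converges in distribution to the first $m$ columns of $\Gamma$.

Let $F=H\Sigma^{-1/2}$, and let $P$ project orthogonally onto $\{(v,Fv):v\in\mathbb R^m\}$. Its upper blocks are $P_{11}=(I+F^TF)^{-1}$ and $P_{12}=P_{11}F^T$. So $\operatorname{tr}K_H=\operatorname{tr}(P\Lambda^2)$, and the two traces on the right of (A.9) sum to

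$$\operatorname{tr}\{(P_{11}\Gamma_n+P_{12}\Xi)\Sigma^{-1/2}\}.$$

This is $\operatorname{tr}(P\Gamma\Lambda)$ with the first $m$ columns of $\Gamma$ replaced by the stacked matrix. As $H$ varies, these $P$ are dense among the projections of rank $m$. Every such projection has $\operatorname{tr}P_{11}\ge m-k$, so $\operatorname{tr}(P\Lambda^2)$ is bounded away from zero. The clean sample has $H=o_p(1)$, which gives $P=\operatorname{diag}(I_m,0)+o_p(1)$. The continuous mapping theorem now yields the limit $D_{m,k}$.

Finally, let $\Sigma$ be exchangeable with nonnegative correlation. The law of $D_{m,k}$ is unchanged by scaling or orthogonally conjugating $\Lambda$. We may therefore take $\Lambda$ diagonal, with its first $m-1$ entries equal to one and the others in $[0,1]$. Put $Q=I-P$ and $\Theta=(\Gamma\Lambda+\Lambda\Gamma^T)/2$. Since $\operatorname{tr}\Lambda^2=m+O(1)$, $0\le\operatorname{tr}(Q\Lambda^2)\le k$ and $\operatorname{tr}(\Gamma\Lambda)=O_p(\sqrt m)$,

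$$D_{m,k}=\{1+o(1)\}\,m^{-1/2}\max_Q|\operatorname{tr}(Q\Theta)|+o_p(1),$$

where $Q$ ranges over the projections of rank $k$. By Ky Fan's principle, $\max_Q\operatorname{tr}(Q\Theta)$ is the sum of the $k$ largest eigenvalues of $\Theta$. As $\Theta$ and $-\Theta$ have the same law, it suffices to show that each of these eigenvalues is $\sqrt{2m}\{1+o_p(1)\}$.

We use two standard facts about the Gaussian orthogonal ensemble of order $\nu$, with diagonal variance $1$ and off-diagonal variance $1/2$ [5]. Its empirical spectrum, divided by $\sqrt\nu$, converges in probability to the semicircle law on $[-\sqrt2,\sqrt2]$. Its largest eigenvalue has mean at most $\sqrt{2\nu}$.

The leading block of $\Theta$ of order $m-1$ is such a matrix, so interlacing gives the lower bound. For the upper bound, the entries of $\Theta$ on and above the diagonal are independent centered Gaussian variables, with variances no larger than those of the ensemble. Adding an independent centered Gaussian symmetric matrix produces the ensemble of order $m+k$. By Jensen's inequality, the largest eigenvalue of $\Theta$ has mean at most $\sqrt{2(m+k)}$. It is a $1$-Lipschitz function of $\Gamma$, so its variance is at most one by the Gaussian Poincaré inequality. The upper bound follows. $\square$
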